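# Minimax Posterior Approximation by Products of an Estimated Likelihood in Smooth Simulation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to do inference with a simulator is to estimate the likelihood of one observation from $n$ simulations and then multiply the estimates over $m$ observed data points. We determine how accurate the resulting posterior can be. We consider $p$-parameter models whose likelihood is positive and Hölder smooth of order $s>2$ in the parameter, within a known envelope that has finite moments, and whose distributions separate linearly in the parameter. The simulator is run on a box slightly larger than the support of the prior. On any sample space, an arbitrary likelihood estimate with envelope-weighted $L^2$ error $\delta$ can be calibrated so that, for all $m$ at once, its posterior has expected total variation error of order at most
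$$\min\{\sqrt m\,\delta,\ \delta^{1-1/s}\}+\sqrt m\,n^{-s/(2s+p)}.$$
Suppose also that the envelope is constant and that the likelihood is $\sigma$-smooth in data of intrinsic dimension $d$. Then this bound, with $\delta=n^{-1/(2+p/s+d/\sigma)}$ and capped at one, is the minimax rate among all methods that simulate before seeing the data. At any fixed small error, the simulation budget therefore grows like $m^{1+p/(2s)}$, whatever the value of $d$. Without the separation condition the minimax rate is $\min\{1,\sqrt m\,\delta\}$, and $d$ enters the exponent of $m$.

## 1 INTRODUCTION

Many scientific models can be simulated although their likelihood cannot be evaluated. Izbicki, Lee and Schafer (2014) proposed to treat the likelihood of one observation as a density ratio, $\mathcal L(x;\theta)=f(x|\theta)/g(x)$, where $g$ is the marginal density of the simulated data. They estimate this ratio from $n$ simulated pairs $(\theta_k,x_k)$ and analyze an observed sample $y_1,\dots,y_m$ through the product $\prod_i\widehat{\mathcal L}(y_i;\theta)$. The same product is used with neural estimators of likelihoods and ratios (Papamakarios et al., 2019; Hermans et al., 2020).

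The theory of Izbicki et al. bounds the $L^2$ error $\delta$ of a single factor. Their last experiment concerns the product: it holds $n$ fixed, increases $m$, and finds that the estimated posterior keeps approaching the true parameter for 400-dimensional images. An $L^2$ bound does not explain such behavior. It can guarantee no better than a posterior error of order $\sqrt m\,\delta$, and $\delta$ decreases very slowly with $n$ in high dimensions. Accumulation of errors over observations is also a practical concern (Geffner et al., 2023). It is therefore natural to ask how many simulations a sample of size $m$ requires, and whether a product of estimated likelihoods can make full use of them.

Several partial answers are available. Frazier et al. (2024) prove concentration and asymptotic normality for neural approximations based on summary statistics, under conditions on the training error. Li and Tang (2026) give upper bounds for learned summaries with a budget polynomial in $m$. Gerber and Polyanskiy (2024) find the trade-off between simulations and observations for testing two hypotheses. The closest work is that of Jiang, Wang and Yang (2025, 2026). They learn the score of one observation, identify its mean as the part of the error that accumulates fastest, and subtract a regression estimate of that mean. They bound the posterior error in terms of training errors, using simulations localized around the observed data. To our knowledge, the minimax posterior error has not been determined as a function of both $n$ and $m$ over a nonparametric class of likelihoods.

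Here we determine it, up to constants, for bounded, positive likelihoods that are smooth of order $s>2$ in a $p$-dimensional parameter and of order $\sigma$ in data of intrinsic dimension $d$. Write
$$\delta_n=n^{-1/(2+p/s+d/\sigma)},\qquad r_n=n^{-1/(2+p/s)}.$$
The first is the usual rate for estimating a function of $(x,\theta)$. The second is the rate for a regression on $\theta$ alone (Stone, 1982). When the distributions separate linearly in $\theta$, the minimax total variation error is of order
$$\Psi(n,m)=\min\Big\{1,\ \min\{\sqrt m\,\delta_n,\ \delta_n^{1-1/s}\}+\sqrt m\,r_n\Big\}.\tag{1}$$
Thus the part of the error that depends on $d$ stops growing with $m$. The lower bound applies to every *amortized* procedure, meaning one that runs its simulations before seeing the observed data. The upper bound is attained by a product of estimated likelihoods, with one estimate serving all $m$.

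The upper bound comes from a calibration step that can be applied to any likelihood estimate and uses no smoothness in $x$. The step relabels the parameter by an estimated *binding function*. This device comes from indirect inference (Gouriéroux et al., 1993), and has been used to form posteriors from parametric auxiliary models (Gallant and McCulloch, 2009; Drovandi et al., 2015). Our contributions are the finite-sample bound for an arbitrary $L^2$-accurate estimate, and the matching lower bounds.

In Section 2 we describe the calibrated estimator. In Section 3 we state its guarantees and the minimax rates. Full proofs are given in the Supplementary Material.

## 2 CALIBRATED ESTIMATOR OF A LIKELIHOOD FUNCTION

Let $P_\theta$, $\theta\in\Theta=[0,1]^p$, be distributions on a measurable space $\mathcal X$. Define
$$G=\int_\Theta P_\theta\,d\theta,\qquad \mathcal L(x;\theta)=\frac{dP_\theta}{dG}(x).$$
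We write $\mathcal L_\theta$ for $\mathcal L(\cdot;\theta)$, and similarly for other functions of $(x,\theta)$. Both $\mathcal L$ and $G$ are unknown. We have i.i.d. simulations $(\theta_1,x_1),\dots,(\theta_n,x_n)$, with $\theta_k$ uniform on $\Theta$ and $x_k\sim P_{\theta_k}$.

The prior is uniform on the smaller box $\Theta_0=[\rho,1-\rho]^p$, where $0<\rho\le1/4$ is fixed. Independently of the simulations, $\theta^*$ is drawn from the prior and $y=(y_1,\dots,y_m)$ is an i.i.d. sample from $P_{\theta^*}$. The goal is to estimate the posterior
$$\pi(\theta|y)\propto\prod_{i=1}^m\mathcal L(y_i;\theta),\qquad\theta\in\Theta_0 .$$

The Hölder norm $\|f\|_{C^s}$ is the maximum of the sup norms of the partial derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$. Given $s>2$ and a measurable envelope $B:\mathcal X\to[1,\infty)$, let
$$\mathcal C_x=\{f:\Theta\to\mathbb R\ :\ f\ge1/B(x),\ \|f\|_{C^s}\le B(x)\}.$$
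This is a closed convex subset of $L^2(\Theta)$.

We start from any *pilot* estimate $\widetilde{\mathcal L}$ computed from separate simulations, such as a spectral series or a neural network. Its loss is
$$\delta^2=\int_\Theta\!\int\big(\widetilde{\mathcal L}(x;\theta)-\mathcal L(x;\theta)\big)^2B(x)^7\,dG(x)\,d\theta .\tag{2}$$
For constant $B$ this is a multiple of the loss that Izbicki et al. use for model selection.

**Step 1: Projection.** For each $x$, let $\mathcal L^\circ(x;\cdot)$ be the $L^2(\Theta)$ projection of $\widetilde{\mathcal L}(x;\cdot)$ onto $\mathcal C_x$.

**Step 2: Normalization.** For $t\in\Theta$, let $\widehat Z(t)=n^{-1}\sum_k\mathcal L^\circ(x_k;t)$.

**Step 3: Relabeling.** Let $K$ be a smooth kernel supported in the unit ball of $\mathbb R^p$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $h=n^{-1/(2s+p)}$ and $K_h=h^{-p}K(\cdot/h)$. For $\theta\in\Theta_0$, let $\widehat\tau(\theta)$ be a measurable choice of maximizer over $t\in\Theta$ of
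$$\widehat M(\theta,t)=\frac1n\sum_{k=1}^nK_h(\theta-\theta_k)\log\mathcal L^\circ(x_k;t)-\log\widehat Z(t).$$

The calibrated estimator and its posterior on $\Theta_0$ are
$$\widehat{\mathcal L}(x;\theta)=\frac{\mathcal L^\circ(x;\widehat\tau(\theta))}{\widehat Z(\widehat\tau(\theta))},\qquad\widehat\pi(\theta|y)\propto\prod_{i=1}^m\widehat{\mathcal L}(y_i;\theta).\tag{3}$$

The idea is that the normalized pilot is a $p$-parameter family of densities, and $\widehat\tau(\theta)$ estimates the member closest to $P_\theta$ in Kullback–Leibler divergence. The first-order condition for this maximization makes the score of $\widehat{\mathcal L}$ nearly centered under $P_\theta$. The remaining mean is the error of a regression on $\theta$, which does not depend on the dimension of $x$.

**Remarks.** The procedure uses $s$ and $B$, but not $\delta$ or $m$. The results below also hold for any prior whose density on $\Theta_0$ lies between two positive constants, because reweighting by such a density changes the risks by at most a constant factor.

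## 3 THEORY

We first give guarantees for the calibrated estimator under two assumptions.

**Assumption 1.** $s>2$, $\mathcal L(x;\cdot)\in\mathcal C_x$ for every $x$, and $\int B^q\,dG<\infty$ for every $q$.

**Assumption 2.** For some $\kappa>0$ and all $\theta,t\in\Theta$, $\ \int|\mathcal L_\theta-\mathcal L_t|\,dG\ge\kappa|\theta-t|$.

Assumption 1 asks for smoothness in the parameter only. Assumption 2 is a quantitative form of identifiability. Both hold, with $B(x)=Ce^{C|x|}$, when $x$ is a smooth embedding of $\theta$ plus standard Gaussian noise. The spiral of Izbicki et al. is an example.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C,\delta_0>0$ such that the following hold for every fixed pilot with loss (2) and all $n,m\ge1$.*

*(a) The posterior (3) satisfies*
$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\le C\Big[\min\{\sqrt m\,\delta,\ \delta^{1-1/s}\}+\sqrt m\,r_n\Big].$$

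*(b) If $\delta\le\delta_0$, then*
$$\mathbb E\int|\theta-\theta^*|\,\widehat\pi(\theta|y)\,d\theta\le C\,(m^{-1/2}+r_n).$$

*The expectations are over the simulations, $\theta^*$ and $y$. The constants depend only on $s,p,\rho,\kappa,K$ and bounds on the moments of $B$.*

In part (a), the term $\delta^{1-1/s}$ is the error in the score, and $\sqrt m\,r_n$ is the error in the location of the posterior relative to its width. Any consistent pilot thus gives a consistent posterior when $m=o(n^{2s/(2s+p)})$. Consistency in the unweighted loss is enough. Indeed, $\mathcal L^\circ$ may itself be taken as the pilot, and $|\mathcal L^\circ-\mathcal L|\le B$, so Hölder's inequality removes the weight. Without calibration, a pilot with error at most $\delta$ can give a posterior error of order $\min\{1,\sqrt m\,\delta\}$; see the remark after Lemma 10.

Part (b) concerns the average distance plotted in Figure 5 of Izbicki et al. After calibration, a pilot of small fixed error gives the parametric rate in $m$ down to a floor of order $r_n$.

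To state minimax rates, we also restrict the dependence on $x$. Fix $\sigma>0$ and integers $1\le d\le D$.

**Assumption 3.** $B$ is constant, $\mathcal X=[0,1]^D$, and $\|\mathcal L_\theta\|_{C^\sigma}\le B$ for every $\theta$. The distribution $G$ is concentrated on a set that, for every integer $k\ge 1$, meets at most $Bk^d$ cubes of the grid of side $1/k$.

The set need not be known, and $G$ need not have a density. Let $\mathcal M$ be the class of models that satisfy Assumptions 1–3.

An *amortized procedure* chooses $\theta_1,\dots,\theta_n\in\Theta$ and receives one draw from each $P_{\theta_k}$. Each choice may depend on earlier simulations and on independent randomness, but not on $y$. The procedure then sees $y$ and returns any distribution $\widehat\pi$. Parameter values may be repeated, so methods that simulate whole data sets are included, with their cost counted in single observations. Define
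$$\mathcal R(n,m;\mathcal M)=\inf_{\text{amortized}}\ \sup_{\mathcal M}\ \mathbb E\,\mathrm{TV}(\widehat\pi,\pi).$$

**Theorem 2.** *Let $s>2$, $B\ge2$ and $0<\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $p,d,\sigma$. For all $n,m\ge1$,*
$$\mathcal R(n,m;\mathcal M)\asymp\Psi(n,m),$$
*with $\Psi$ as in (1) and constants independent of $n$ and $m$. The upper bound is attained by (3) with a series pilot that does not depend on $m$. Moreover, for every $m$, every amortized procedure has $\sup_{\mathcal M}\mathbb E\int|\theta-\theta^*|\,d\widehat\pi\ge c\,r_n$.*

The rate has three regimes before it reaches a constant.

| Observed sample size | Minimax posterior error |
|---|---|
| $m\le\delta_n^{-2/s}$ | $\sqrt m\,\delta_n$ |
| $\delta_n^{-2/s}\le m\le\delta_n^{2-2/s}r_n^{-2}$ | $\delta_n^{1-1/s}$ |
| $\delta_n^{2-2/s}r_n^{-2}\le m\le r_n^{-2}$ | $\sqrt m\,r_n$ |

The flat regime begins when the posterior becomes narrower than the scale $\delta_n^{1/s}$ at which the pilot resolves $\theta$. Inverting (1), the number of simulations needed for a small error $\epsilon$ is of order
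$$\Big(\frac m{\epsilon^2}\Big)^{1+\frac p{2s}}+\Big(\min\Big\{\frac m{\epsilon^2},\ \epsilon^{-\frac{2s}{s-1}}\Big\}\Big)^{1+\frac p{2s}+\frac d{2\sigma}}.$$
For fixed $\epsilon$, the term whose exponent involves $d$ is bounded in $m$.

This depends on Assumption 2. Let $\mathcal M'$ be the class of models that satisfy only Assumptions 1 and 3.

**Theorem 3.** *Let $s>2$ and $B\ge2$. For all $n,m\ge1$, $\ \mathcal R(n,m;\mathcal M')\asymp\min\{1,\sqrt m\,\delta_n\}$.*

As an illustration, take $p=1$, $s=3$, $\sigma=1$ and $d=10$. The posterior can be recovered uniformly over $\mathcal M$ if and only if $m=o(n^{6/7})$. Over $\mathcal M'$ the condition is $m=o(n^{6/37})$, which is also all that an $L^2$ error of $\delta_n$ can guarantee for an uncalibrated product.

## 4 CONCLUSION

For the smooth, identifiable models of Theorem 2, simulating one observation per parameter value and multiplying calibrated likelihood estimates is rate-optimal among amortized methods at every sample size. The dimension of the data determines the cost of learning the score to a given accuracy. It does not affect the exponent at which the budget grows with the number of observations.

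We have assumed that $s>2$ and that $s$ and $B$ are known. We have not treated supports that move with $\theta$, simulation designs that use the observed data, or the computational cost of the three steps.

## Supplementary Material

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on the quantities allowed in the theorem being proved. Gradients are taken in the parameter, and matrices carry the operator norm. For a random variable, $\|\cdot\|_q$ is its $L^q$ norm.

### Calibrated Likelihood Estimator

Here we prove Theorem 1. Write $\ell=\log\mathcal L$, $\mathbb E_\theta f=\int f\mathcal L_\theta\,dG$ and $\|f\|_B^2=\int|f|^2B\,dG$. Assumption 1 and the Cauchy–Schwarz inequality give
$$\mathbb E_\theta|f|^2\le\|f\|_B^2,\qquad|\mathbb E_\theta f-\mathbb E_tf|\le C|\theta-t|\,\|f\|_B.\tag{4}$$
Assumption 2 gives, for $\theta\in\Theta_0$ and $t\in\Theta$,
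$$\mathrm{KL}(P_\theta\|P_t)\ge\tfrac12\kappa^2|\theta-t|^2,\qquad\mathcal I(\theta):=\int\nabla\ell_\theta\nabla\mathcal L_\theta^\top dG\succeq\kappa^2\,\mathrm{Id}.\tag{5}$$
The first bound is Pinsker's inequality. For the second, let $t\to\theta$ along a unit vector $v$, which gives $\mathbb E_\theta|v\cdot\nabla\ell_\theta|\ge\kappa$. The moments of $B$ justify all differentiations under the integral sign. In particular, $\mathbb E_\theta\nabla\ell_\theta=0$.

**Lemma 1.** *Let $(Y_k,V_k)$, $k\le N$, be i.i.d., where $Y_k$ is a function on $\Theta$ with $\|Y_k\|_{C^\gamma}\le V_k$ and $0<\gamma\le1$. For $q>\max\{2,p/\gamma\}$,*
$$\Big\|\sup_t\Big|\frac1N\sum_kY_k(t)-\mathbb EY_1(t)\Big|\Big\|_q\le C_q\big(N^{-1/2}\|V_1\|_2+N^{-1+1/q}\|V_1\|_q\big).$$

*Proof.* Rosenthal's inequality gives this bound at a fixed $t$. It gives the same bound, multiplied by $|t-t'|^\gamma$, for the increment between $t$ and $t'$. Since $q\gamma>p$, the moment form of Kolmogorov's continuity theorem bounds the supremum. ∎

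Define the pilot errors at $\theta$ by
$$U_0(\theta)=\|B^3(\mathcal L^\circ_\theta-\mathcal L_\theta)\|_B,\qquad U_1(\theta)=U_0(\theta)+\|B^3(\nabla\mathcal L^\circ_\theta-\nabla\mathcal L_\theta)\|_B.$$

**Lemma 2.** *If $\delta\le1$, then $\|U_0\|_{L^2(\Theta)}\le\delta$, $\ \|U_1\|_{L^2(\Theta)}\le C\delta^{1-1/s}$ and $\sup_\Theta U_1\le C\delta^c$.*

*Proof.* Projection onto $\mathcal C_x$ is a contraction that fixes $\mathcal L(x;\cdot)$. This proves the first bound.

For the second, we may assume $\delta>0$. Divide $\Theta$ into cubes of side $w=1/\lceil\delta^{-1/s}\rceil$, and let $f=\mathcal L^\circ(x;\cdot)-\mathcal L(x;\cdot)$. On each cube, $f$ differs from a Taylor polynomial $P$ by at most $CB(x)w^s$, and their gradients differ by at most $CB(x)w^{s-1}$. Equivalence of norms on polynomials gives $\|\nabla P\|\le Cw^{-1}\|P\|$ in $L^2$ of the cube. Hence
$$\|\nabla f\|_{L^2(\Theta)}\le C\big(w^{-1}\|f\|_{L^2(\Theta)}+B(x)w^{s-1}\big).$$
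Square, multiply by $B(x)^7$, and integrate over $x$.

Finally, $U_1$ is bounded and Lipschitz with constant $C$, because $s>2$. Therefore $(\sup U_1)^{2+p}\le C\|U_1\|_{L^2(\Theta)}^2$. ∎

Let $\eta\in(0,1/4]$ be a small constant, to be fixed in Lemmas 5 and 6. Until then, $C$ does not depend on $\eta$. Choose $\delta_0\le 1$ so that $\delta\le\delta_0$ implies $\sup U_1\le\eta$. We may assume $\delta\le\delta_0$ and $h<\rho$, since otherwise the claims of Theorem 1 follow by enlarging $C$. Define
$$Z(t)=\int\mathcal L_t^\circ\,dG,\qquad\bar{\mathcal L}_t=\frac{\mathcal L_t^\circ}{Z(t)},\qquad\bar\ell=\log\bar{\mathcal L},\qquad M(\theta,t)=\mathbb E_\theta\bar\ell_t .$$
Since $\int\mathcal L_t\,dG=1$, we have $|Z-1|\le U_0\le1/4$ and $|\nabla Z|\le U_1$. Put $\gamma=\min\{1,s-2\}$. The derivatives of order at most two of $\mathcal L$, $\mathcal L^\circ$, $\bar{\mathcal L}$ and their logarithms all have $C^\gamma(\Theta)$ norm at most $CB(x)^C$.

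**Lemma 3.** *For $\theta\in\Theta$,*
$$\|\bar\ell_\theta-\ell_\theta\|_B\le CU_0(\theta),\qquad\|\nabla\bar\ell_\theta-\nabla\ell_\theta\|_B\le CU_1(\theta),\tag{6}$$
*and the same bounds hold for $\bar{\mathcal L}-\mathcal L$. For $\theta\in\Theta_0$ and $t\in\Theta$,*
$$M(\theta,t)-M(\theta,\theta)\le-\tfrac12\kappa^2|t-\theta|^2+C\eta,\tag{7}$$
$$|\nabla_tM(\theta,\theta)|\le CU_0(\theta),\tag{8}$$
$$|\nabla_t^2M(\theta,t)+\mathcal I(\theta)|+|\nabla_\theta\nabla_tM(\theta,t)-\mathcal I(\theta)|\le C\big(U_1(\theta)+|t-\theta|\big).\tag{9}$$

*Proof.* We have $|\log\mathcal L^\circ-\ell|\le B|\mathcal L^\circ-\mathcal L|$ and
$$|\nabla\log\mathcal L^\circ-\nabla\ell|\le B|\nabla\mathcal L^\circ-\nabla\mathcal L|+CB^3|\mathcal L^\circ-\mathcal L|.$$
These inequalities and the bounds on $Z$ give (6). The bounds on $Z$ also give its analogue for $\bar{\mathcal L}$. Then (7) follows from (4)–(6). Because $\int\nabla\bar{\mathcal L}_t\,dG=0$,
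$$\nabla_tM=\int(\mathcal L_\theta-\bar{\mathcal L}_t)\nabla\bar\ell_t\,dG .$$
Cauchy–Schwarz now gives (8). Differentiating again,
$$\nabla_t^2M=\int(\mathcal L_\theta-\bar{\mathcal L}_t)\nabla^2\bar\ell_t\,dG-\int\nabla\bar\ell_t\nabla\bar{\mathcal L}_t^\top dG,\qquad\nabla_\theta\nabla_tM=\int\nabla\bar\ell_t\nabla\mathcal L_\theta^\top dG .$$
In the norm $\|\cdot\|_B$, the functions $\bar{\mathcal L}_t$, $\nabla\bar{\mathcal L}_t$ and $\nabla\bar\ell_t$ are within $C(U_1(\theta)+|t-\theta|)$ of $\mathcal L_\theta$, $\nabla\mathcal L_\theta$ and $\nabla\ell_\theta$, respectively. This proves (9). ∎

Next we bound the simulation error. Write $\widehat M(\theta,t)=M(\theta,t)+H(\theta,t)+\zeta(t)$, where $\zeta=\log(Z/\widehat Z)$ and
$$H(\theta,t)=\frac1n\sum_kK_h(\theta-\theta_k)\log\mathcal L^\circ(x_k;t)-\mathbb E_\theta\log\mathcal L_t^\circ .$$
For $i=0,1,2$, let
$$a_i(\theta)=\sup_t\max_{j\le2}|\nabla_\theta^i\nabla_t^jH(\theta,t)|,\qquad z=\sup_t\max_{j\le2}|\nabla^j(\widehat Z-Z)(t)|.$$
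Note that $h^s=r_n$.

**Lemma 4.** *For every $q$ and $\theta\in\Theta_0$, $\ \|a_i(\theta)\|_q\le C_qh^{s-i}$ and $\|z\|_q\le C_qn^{-1/2}$. The event*
$$\mathcal E=\Big\{\sup_{\Theta_0}(a_0+a_1)+z\le\eta\Big\}$$
*satisfies $\mathbb P(\mathcal E^c)\le C_\eta r_n$.*

*Proof.* It suffices to take $q$ large. The bound on $z$ is Lemma 1, since $x_k\sim G$. For $a_i$, apply Lemma 1 with
$$V_k=Ch^{-p-i}B(x_k)^C\,\mathbb I(|\theta_k-\theta|\le h).$$
We have $\|V_1\|_q\le C_qh^{-p-i+p/q}$ and $nh^p=h^{-2s}\ge1$. The centered part of the sum is therefore of order $h^{-i}(nh^p)^{-1/2}=h^{s-i}$. Its expectation is obtained by convolving $K_h$ with the function $\theta\mapsto\mathbb E_\theta\nabla_t^j\log\mathcal L_t^\circ$, whose $C^s$ norm is bounded uniformly in $t$. The vanishing moments of $K$ make the bias of the $i$th derivative $O(h^{s-i})$.

For $q>p$, the Sobolev inequality on $\Theta_0$, applied for each $t$, gives
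$$\sup_{\Theta_0}(a_0+a_1)^q\le C_q\int_{\Theta_0}(a_0+a_1+a_2)^q\,d\theta .$$
The right side has expectation at most $C_qh^{q(s-2)}$. Take $q\ge s/(s-2)$ and use Markov's inequality. ∎

Let $e=\log\widehat{\mathcal L}-\ell$ be the error of the calibrated log-likelihood. The last bound in the next lemma does not involve $U_0$ or $U_1$.

**Lemma 5.** *If $\eta$ is small enough, then on $\mathcal E$ the map $\widehat\tau$ is continuously differentiable on $\Theta_0$, its Jacobian satisfies $|\widehat\tau'|\le2$, and*
$$\|e_\theta\|_B\le C\big(U_0(\theta)+a_0(\theta)+z\big),\tag{10}$$
$$\|\nabla e_\theta\|_B\le C\big(U_1(\theta)+a_0(\theta)+a_1(\theta)+z\big)\le C\eta,\tag{11}$$
$$|\mathbb E_\theta\nabla e_\theta|\le2a_0(\theta).\tag{12}$$

*Proof.* On $\mathcal E$ we have $\widehat Z\ge1/2$, so $\zeta$ and its first two derivatives are bounded by $Cz$. By (7), every maximizer of $\widehat M(\theta,\cdot)$ lies in an open ball of radius $C\sqrt\eta$ around $\theta$. For small $\eta$, this ball is inside $\Theta$, and (5) and (9) give $\nabla_t^2\widehat M\preceq-\frac12\kappa^2\mathrm{Id}$ on it.

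The maximizer is therefore unique and solves $\nabla_t\widehat M=0$. It is continuous in $\theta$ by uniqueness and compactness, and continuously differentiable by the implicit function theorem. Strong concavity and (8) give
$$|\widehat\tau(\theta)-\theta|\le2\kappa^{-2}|\nabla_t\widehat M(\theta,\theta)|\le C\big(U_0(\theta)+a_0(\theta)+z\big).$$
Differentiating the first-order condition gives
$$\widehat\tau'-\mathrm{Id}=-(\nabla_t^2\widehat M)^{-1}\big(\nabla_\theta\nabla_t\widehat M+\nabla_t^2\widehat M\big),$$
with the right side evaluated at $(\theta,\widehat\tau(\theta))$. By (9), its norm is at most $C(U_1+a_0+a_1+z)\le C\eta$.

Now
$$e_\theta=\bar\ell_{\widehat\tau(\theta)}+\zeta(\widehat\tau(\theta))-\ell_\theta,\qquad\nabla e_\theta=\widehat\tau'(\theta)^\top\big(\nabla\bar\ell_{\widehat\tau(\theta)}+\nabla\zeta(\widehat\tau(\theta))\big)-\nabla\ell_\theta .$$
The bounds on $\widehat\tau$ and (6) yield (10) and (11). Taking expectations and using $\nabla_tM+\nabla_tH+\nabla\zeta=0$ at the maximizer, we get
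$$\mathbb E_\theta\nabla e_\theta=-\widehat\tau'(\theta)^\top\nabla_tH(\theta,\widehat\tau(\theta)),$$
which proves (12). ∎

In the next two lemmas we condition on a simulated sample in $\mathcal E$. For $v$ in the cube $V=\sqrt m(\Theta_0-\theta^*)$, define
$$F(v)=\sum_{i=1}^m\big[\ell(y_i;\theta^*+v/\sqrt m)-\ell(y_i;\theta^*)\big].$$
Define $S(v)$ in the same way, with $e$ in place of $\ell$. For $\lambda\in[0,1]$, let $\pi_\lambda$ be the density on $V$ proportional to $\exp(F+\lambda S)$. Then $\pi_0$ and $\pi_1$ are the true and estimated posteriors, rescaled. Write $\mathbb Gf=m^{-1/2}\sum_i(f(y_i)-\mathbb E_{\theta^*}f)$ and
$$W=1+\sqrt m\,a_0(\theta^*)+\sup_t|\mathbb G\nabla\ell_t|+\sup_t|\mathbb G\nabla\bar\ell_t|.$$
By Lemma 1, the two suprema have moments of every order that are bounded uniformly in $m$ and $\theta^*$.

**Lemma 6.** *If $\eta$ is small enough, then for all $\lambda\in[0,1]$ and $v\in V$,*
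$$\pi_\lambda(v)\le CW^{2p+3}(1+|v|)^{-p-3},\qquad\int|v|\,\pi_\lambda(v)\,dv\le CW .$$

*Proof.* On $\mathcal E$, the function $a_0$ is Lipschitz with constant $C\eta$. By (4), (11) and (12), for $t\in\Theta_0$,
$$|\mathbb E_{\theta^*}\nabla e_t|\le2a_0(\theta^*)+C\eta|t-\theta^*|,\qquad|\mathbb E_{\theta^*}\nabla\ell_t|\le C|t-\theta^*|.$$
By (5), $\mathbb E_{\theta^*}F(v)\le-\kappa^2|v|^2/2$. The centered part of $F+\lambda S$ vanishes at $v=0$. Its gradient is at most $CW$, because $\mathbb G\nabla\log\widehat{\mathcal L}_t=\widehat\tau'(t)^\top\mathbb G\nabla\bar\ell_{\widehat\tau(t)}$. For small $\eta$ we conclude that
$$(F+\lambda S)(v)\le-\tfrac14\kappa^2|v|^2+CW|v|,\qquad|\nabla(F+\lambda S)(v)|\le C(W+|v|).$$
Choose $C_1\ge1$ so that the first bound is at most $-\kappa^2|v|^2/8$ when $|v|>C_1W$.

Suppose $|v|\le C_1W$. The cube $V$ has side at least $1/2$, so the ball of radius $1/W$ around $v$ meets it in a set of volume at least $cW^{-p}$. On this set $\log\pi_\lambda$ varies by at most $C$. Hence $\pi_\lambda(v)\le CW^p$.

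Suppose $|v|>C_1W$. Then $\pi_\lambda(v)\le\pi_\lambda(0)e^{-\kappa^2|v|^2/8}\le C|v|^pe^{-\kappa^2|v|^2/8}$. Both claims follow from these two cases. ∎

We now fix $\eta$, and with it $\delta_0$. Let $\Lambda_0$, $\Lambda_1$ and $\Lambda_a$ be the $L^2(\Theta_0)$ norms of $\theta\mapsto\|e_\theta\|_B$, $\theta\mapsto\|\nabla e_\theta\|_B$ and $a_0$. Put
$$\Lambda=\min\{\sqrt m\,\Lambda_0,\ \Lambda_1\}+\sqrt m\,\Lambda_a .$$

**Lemma 7.** *For every $v\in\mathbb R^p$, with the expectation taken over $\theta^*$ and $y$,*
$$\|S(v)\,\mathbb I(v\in V)\|_2\le C(1+|v|)^2\Lambda .$$

*Proof.* Fix $\theta^*$ with $v\in V$. Put $u=v/\sqrt m$ and $t_\lambda=\theta^*+\lambda u$. The conditional standard deviation of $S(v)$ is at most $\sqrt m\,\|e_{t_1}-e_{t_0}\|_B$. This is bounded by each of
$$\sqrt m\,\big(\|e_{t_0}\|_B+\|e_{t_1}\|_B\big)\qquad\text{and}\qquad|v|\int_0^1\|\nabla e_{t_\lambda}\|_B\,d\lambda .$$
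The conditional mean equals
$$m\int_0^1u\cdot\mathbb E_{t_\lambda}\nabla e_{t_\lambda}\,d\lambda+m\int_0^1\!\!\int(\mathcal L_{t_0}-\mathcal L_{t_\lambda})\,\partial_\lambda e_{t_\lambda}\,dG\,d\lambda .$$
By (12), the first term is at most $2\sqrt m\,|v|\int_0^1a_0(t_\lambda)\,d\lambda$ in absolute value. By (4), the second is at most $C|v|^2\int_0^1\|\nabla e_{t_\lambda}\|_B\,d\lambda$. After integration by parts in $\lambda$, the second term also equals
$$m\int(\mathcal L_{t_0}-\mathcal L_{t_1})e_{t_1}\,dG+m\int_0^1\!\!\int(u\cdot\nabla\mathcal L_{t_\lambda})\,e_{t_\lambda}\,dG\,d\lambda .$$
It is therefore also bounded by $C\sqrt m\,|v|\big(\|e_{t_1}\|_B+\int_0^1\|e_{t_\lambda}\|_B\,d\lambda\big)$.

Take $L^2$ norms over $\theta^*$ and use Minkowski's inequality. For each $\lambda$, the map $\theta^*\mapsto t_\lambda$ is a translation that takes values in $\Theta_0$ when $v\in V$. The norms that appear are thus at most $C\Lambda_0$, $C\Lambda_1$ and $C\Lambda_a$. ∎

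**Proof of Theorem 1.** Since $\partial_\lambda\pi_\lambda=\pi_\lambda(S-\int S\pi_\lambda)$, Lemma 6 gives
$$\mathrm{TV}(\widehat\pi,\pi)\le\int_0^1\!\!\int_V|S|\,\pi_\lambda\,dv\,d\lambda\le CW^{2p+3}\int_V\frac{|S(v)|}{(1+|v|)^{p+3}}\,dv .$$
On the event $\sqrt m\,a_0(\theta^*)\le1$, the moments of $W$ are bounded, and we apply Cauchy–Schwarz and Lemma 7. On its complement, $\mathrm{TV}\le1\le\sqrt m\,a_0(\theta^*)$. Hence the risk given a simulated sample in $\mathcal E$ is at most $C\Lambda$.

Put $\delta'=\max\{\delta,r_n\}$. Lemmas 2, 4 and 5 give
$$\mathbb E[\Lambda_0\mathbb I_{\mathcal E}]\le C\delta',\qquad\mathbb E[\Lambda_1\mathbb I_{\mathcal E}]\le C(\delta')^{1-1/s},\qquad\mathbb E\Lambda_a+\mathbb P(\mathcal E^c)\le Cr_n .$$
This proves (a) with $\delta'$ in place of $\delta$. If $\delta<r_n$, that bound is at most $C\sqrt m\,r_n$, so (a) holds as stated.

For (b), Lemma 6 bounds the distance by $CW/\sqrt m$ on $\mathcal E$. The expectation of this bound is at most $C(m^{-1/2}+r_n)$. The event $\mathcal E^c$ contributes at most $Cr_n$. ∎

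### Series Pilot and Minimax Upper Bounds

The pilot expands the likelihood in a basis for $\theta$ and estimates each coefficient by a regression on $x$. For the regression we use the predictor of Vovk (2001) and Azoury and Warmuth (2001), with a leave-one-out analysis as in Forster and Warmuth (2002).

**Lemma 8.** *Under Assumptions 1 and 3, there is a pilot based on $n$ simulations with $\mathbb E\delta^2\le C\delta_n^2$.*

*Proof.* Let $\phi_1,\dots,\phi_I$ be an orthonormal basis of the piecewise polynomials of degree less than $s$ on a grid in $\Theta$ with side of order $\delta_n^{1/s}$. Then $I\le C\delta_n^{-p/s}$. Since $\mathcal L(x;\cdot)$ is the conditional density of $\theta_k$ given $x_k=x$,
$$c_i(x):=\int\mathcal L(x;\theta)\phi_i(\theta)\,d\theta=\mathbb E[\phi_i(\theta_k)\,|\,x_k=x],\qquad\mathbb E[\phi_i(\theta_k)^2\,|\,x_k]\le B .$$
Let $\mathcal V$ be the space of piecewise polynomials of degree less than $\sigma$ on a grid in $\mathcal X$ with side of order $\delta_n^{1/\sigma}$. Given a point $x_0$, let $\Pi$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(f(x_0),\dots,f(x_n)):f\in\mathcal V\}$. Define
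$$\widetilde c_i(x_0)=\sum_{k=1}^n\Pi_{0k}\,\phi_i(\theta_k),\qquad\widetilde{\mathcal L}(x;\theta)=\sum_{i=1}^I\widetilde c_i(x)\phi_i(\theta).$$

Take $(\theta_0,x_0)$ to be a further independent simulation. By Assumption 3, $\operatorname{tr}\Pi\le J:=C\delta_n^{-d/\sigma}$ almost surely. Fix $i$, and let $Y$ and $\mathbf c$ have coordinates $\phi_i(\theta_k)$ and $c_i(x_k)$, $0\le k\le n$. Then $\widetilde c_i(x_0)=(\Pi Y)_0-\Pi_{00}Y_0$. Exchangeability and $\Pi_{kk}^2\le\Pi_{kk}$ give
$$(n+1)\,\mathbb E\|\widetilde c_i-c_i\|_{L^2(G)}^2\le2\,\mathbb E|\Pi Y-\mathbf c|^2+2\,\mathbb E\sum_k\Pi_{kk}^2Y_k^2\le2\,\mathbb E|\Pi\mathbf c-\mathbf c|^2+4BJ .$$
Moreover, $\mathbb E|\Pi\mathbf c-\mathbf c|^2\le(n+1)\operatorname{dist}^2(c_i,\mathcal V)$, with distances taken in $L^2(G)$. By Bessel's inequality and Taylor's theorem,
$$\sum_i\operatorname{dist}^2(c_i,\mathcal V)\le\int\operatorname{dist}^2(\mathcal L_\theta,\mathcal V)\,d\theta\le C\delta_n^2 .$$
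Truncating the expansion in $\theta$ also costs $C\delta_n^2$, by Taylor's theorem. Hence $\mathbb E\delta^2\le C(\delta_n^2+IJ/n)\le C\delta_n^2$. ∎

**Upper bound in Theorem 2.** Use half of the simulations for the pilot and half for calibration. The bound in Theorem 1(a) is increasing and concave in $\delta$. Apply Jensen's inequality and Lemma 8. ∎

**Upper bound in Theorem 3.** We may assume $m\le n$. Split the simulations in the same way and omit Step 3, so that $\widehat{\mathcal L}=\mathcal L^\circ/\widehat Z$. Since $B$ is constant, $\bar{\mathcal L}$ lies in $[B^{-2},B^2]$, is Lipschitz in $\theta$, and has $L^2$ error at most $C\delta$.

By Pinsker's inequality, the joint laws of $(\theta^*,y)$ under $\mathcal L$ and $\bar{\mathcal L}$ are within $C\sqrt m\,\delta$ in total variation. The posterior $\bar\pi$ under $\bar{\mathcal L}$ therefore satisfies $\mathbb E\,\mathrm{TV}(\bar\pi,\pi)\le C\sqrt m\,\delta$. At the same cost, we may compare $\bar\pi$ with $\widehat\pi\propto\bar\pi e^{m\zeta}$ as if $y$ were drawn from $\bar{\mathcal L}_{\theta^*}$.

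Put $L=\log(2n)$ and $b(\theta)=\|\bar{\mathcal L}_\theta-\bar{\mathcal L}_{\theta^*}\|_{L^2(G)}$. The quantity $e^{-\zeta(\theta)}$ is the average of $\bar{\mathcal L}(x_k;\theta)$ over the calibration sample, and has mean one. The variable $\bar\ell(y_i;\theta)-\bar\ell(y_i;\theta^*)$ is bounded, with mean at most $-cb(\theta)^2$ and variance at most $Cb(\theta)^2$. Apply Bernstein's inequality on a grid of mesh $1/n$ and use Lipschitz continuity. With probability at least $1-1/n$, for all $\theta$,
$$|\zeta(\theta)-\zeta(\theta^*)|\le C\Big(b(\theta)\sqrt{\tfrac Ln}+\tfrac Ln\Big),\qquad\sum_i\big[\bar\ell(y_i;\theta)-\bar\ell(y_i;\theta^*)\big]\le-cm\,b(\theta)^2+CL .$$
Since $m\le n$, the second bound persists, with other constants, when $m(\zeta(\theta)-\zeta(\theta^*))$ is added to its left side.

Both log-likelihood ratios are at least $-C$ within distance $1/m$ of $\theta^*$, so both normalizing integrals are at least $cm^{-p}$. Consequently, both posteriors put mass at most $1/n$ outside $\{b(\theta)^2\le C'L/m\}$, for a large constant $C'$. On this set, $m|\zeta(\theta)-\zeta(\theta^*)|\le CL\sqrt{m/n}$. The total risk is at most $C\sqrt m\,(\mathbb E\delta+L/\sqrt n)\le C\sqrt m\,\delta_n$. ∎

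### Minimax Lower Bounds

We use families of disjoint bumps with random signs, as is standard (Tsybakov, 2009). The first step reduces estimation of the posterior to estimation of one log-likelihood ratio.

Fix an amortized procedure, and let $T$ consist of its simulations and its internal randomness. Write $\widehat\pi(\theta)$ for the density of the absolutely continuous part of its output. For $u=(u_1,0,\dots,0)$ with $u_1>0$, define
$$\Delta=\sum_i\big[\ell(y_i;\theta^*+u)-\ell(y_i;\theta^*)\big],\qquad\widehat\Delta=\log\frac{\widehat\pi(\theta^*+u)}{\widehat\pi(\theta^*)},$$
with $\widehat\Delta=0$ if either density vanishes. Note that $\widehat\Delta$ is a function of $(\theta^*,T,y)$.

**Lemma 9.** *Suppose $\mathcal L\ge1/2$, and $m\|\mathcal L_{\theta+u}-\mathcal L_\theta\|_{L^2(G)}^2\le1$ whenever $\theta,\theta+u\in\Theta_0$. For $0<\epsilon\le1$,*
$$\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\ge c\,\epsilon\ \mathbb P\big(\theta^*+u\in\Theta_0,\ |\widehat\Delta-\Delta|\ge\epsilon\big)^2 .$$

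*Proof.* Call $\theta\in\Theta_0$ *bad* if $|\widehat\pi(\theta)/\pi(\theta|y)-1|\ge\epsilon/4$. Given $(T,y)$, the parameter $\theta^*$ has density $\pi(\cdot|y)$. By Markov's inequality,
$$P_0:=\mathbb P(\theta^*\text{ is bad})\le8\,\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)/\epsilon .$$
On the event $\theta^*+u\in\Theta_0$, the law of $(\theta^*+u,T,y)$ has density
$$\mathbb I(\theta-u\in\Theta_0)\prod_i\frac{\mathcal L(y_i;\theta-u)}{\mathcal L(y_i;\theta)}$$
with respect to the law of $(\theta^*,T,y)$. This density has second moment at most $(1+2/m)^m\le9$. By Cauchy–Schwarz, $\theta^*+u$ lies in $\Theta_0$ and is bad with probability at most $3\sqrt{P_0}$. If neither point is bad, then $|\widehat\Delta-\Delta|<\epsilon$. The probability in the statement is therefore at most $4\sqrt{P_0}$. ∎

By Jensen's inequality, Lemma 9 remains true when the risk and the probability are both averaged over a random model.

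In the constructions below, $G$ is uniform on $[0,1]^d\times\{0\}^{D-d}$, and functions of $x$ depend only on its first $d$ coordinates. Choose nonzero smooth functions $\psi_1,\dots,\psi_p$ with zero integrals and $C^\sigma$ norms at most $1/(4p)$. Let their supports be disjoint and contained in the half of the cube where the first coordinate is less than $1/2$. The base model is
$$\mathcal L^0(x;\theta)=1+\sum_{l=1}^p\big(\theta^{(l)}-\tfrac12\big)\psi_l(x),$$
where $\theta^{(l)}$ is the $l$th coordinate of $\theta$. It satisfies Assumption 2 with constant $2\kappa_0:=\min_l\|\psi_l\|_{L^1(G)}$.

From now on $h\le1/2$ denotes a cell size. Pack $\Theta_0$ with a number of order $h^{-p}$ of disjoint cubes $Q_\nu$ of side $h$ and centers $t_\nu$. Let $\chi_\nu(\theta)=\chi((\theta-t_\nu)/h)$, where $\chi$ is smooth and supported in $(-1/2,1/2)^p$, with $|\chi|\le1$ and $\int\chi=0$. The *core* of $Q_\nu$ is $t_\nu+[-h/8,h/8]^p$. Let $\Gamma$ be the event that $\theta^*$ lies in a core, so that $\mathbb P(\Gamma)\ge c$.

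The models are indexed by independent uniform signs $\omega$. Given $\Gamma$, the index $\nu$ of the cell containing $\theta^*$ is uniform and independent of $(\omega,T)$. If $N_\nu$ is the number of simulations run in $Q_\nu$, then for every design
$$\mathbb E[N_\nu\,|\,\Gamma]\le Cnh^p.\tag{13}$$
The size of the perturbations is controlled by a small constant $\alpha$. Until $\alpha$ is fixed, $c$ and $C$ do not depend on it.

**Lemma 10.** *Let $h=r_n^{1/s}/2$. Every amortized procedure satisfies*
$$\sup_{\mathcal M}\mathbb E\,\mathrm{TV}(\widehat\pi,\pi)\ge c\,m\,\min\{r_n,m^{-1/2}\}\min\{h,m^{-1/2}\},\qquad\sup_{\mathcal M}\mathbb E\int|\theta-\theta^*|\,d\widehat\pi\ge c\,r_n .$$

*Proof.* Choose $\chi=1/4$ on $[-1/4,1/4]^p$. Put $A=\alpha\min\{r_n,m^{-1/2}\}$, $u_1=\frac18\min\{h,m^{-1/2}\}$ and
$$\mathcal L^\omega(x;\theta)=\mathcal L^0(x;\theta)+A\sum_\nu\omega_\nu\chi_\nu(\theta)\psi_1(x).$$
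The marginal is still $G$, and the perturbation has Hölder norms $O(\alpha)$. The model is $\mathcal L^0$ with $\theta^{(1)}$ shifted by a function whose Lipschitz constant is $O(\alpha)$. For small $\alpha$, it therefore belongs to $\mathcal M$ and satisfies the conditions of Lemma 9.

On $\Gamma$, both $\theta^*$ and $\theta^*+u$ lie where $\chi_\nu=1/4$. Let $\Delta_\pm$ be the values of $\Delta$ for $\omega_\nu=\pm1$. Then
$$\Delta_+-\Delta_-=-\sum_i\int_0^{u_1}\!\!\int_{-A/4}^{A/4}\frac{\psi_1(y_i)^2\,db\,da}{\big(1+(\theta^{*(1)}+a+b-\frac12)\psi_1(y_i)\big)^2}.\tag{14}$$
Given $(\omega,\theta^*)$, the average $m^{-1}\sum_i\psi_1(y_i)^2$ lies in $[0,1]$ and has mean at least $2c_1:=\frac12\int\psi_1^2\,dG$. It is therefore at least $c_1$ with probability at least $c_1$. On that event, $|\Delta_+-\Delta_-|\ge2\epsilon$, where $\epsilon=cAmu_1\le1$.

Fix $\theta^*$ and the other signs, and let $\mathbb P_\pm$ be the two laws of $(T,y)$. We obtain
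$$\mathbb P_+(|\widehat\Delta-\Delta_+|\ge\epsilon)+\mathbb P_-(|\widehat\Delta-\Delta_-|\ge\epsilon)\ge c_1-\mathrm{TV}(\mathbb P_+,\mathbb P_-).$$
The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le CA^2(\mathbb E_+N_\nu+m)$. Conditioning on one sign at most doubles an expectation. By (13), the average of this divergence is thus at most $CA^2(nh^p+m)\le C\alpha^2$. For small $\alpha$, Pinsker's inequality and Lemma 9 give the first claim.

For the second claim, take $A=\alpha r_n$. For $\theta$ in the core of $Q_\nu$, let $\theta'=\theta+(A/2,0,\dots,0)$. For small $\alpha$, $\chi_\nu(\theta')=1/4$. The law of $y$ at $\theta$ with $\omega_\nu=1$ equals its law at $\theta'$ with $\omega_\nu=-1$. As above, the two laws of $T$ are on average within $C\alpha$ in total variation. A draw from $\widehat\pi$ cannot be at distance less than $A/4$ from both $\theta$ and $\theta'$. Hence the two probabilities of an error of at least $A/4$ sum, on average, to at least $1-C\alpha$. Integrate over the cores. ∎

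**Remark.** Take $\mathcal L^0$ as the true model, and take as pilot the same model with $\theta^{(1)}$ shifted by $a\le m^{-1/2}$. This pilot has $L^2$ error of order $a$. The computation in (14), with $u_1=m^{-1/2}/8$, and Lemma 9 show that its uncalibrated posterior has error at least $c\sqrt m\,a$.

**Lemma 11.** *(a) If $m\le r_n^{-2}$, then $\mathcal R(n,m;\mathcal M)\ge c\min\{\sqrt m\,\delta_n,\ \delta_n^{1-1/s}\}$.*

*(b) For all $m$, $\ \mathcal R(n,m;\mathcal M')\ge c\min\{1,\sqrt m\,\delta_n\}$.*

*Proof.* Put $h=\delta_n^{1/s}/2$ and $w=\delta_n^{1/\sigma}/2$. Choose $\chi$ equal to its first argument on $[-1/4,1/4]^p$. Let $\xi$ be a nonzero, smooth, odd function supported in $(-1/2,1/2)^d$, with $|\xi|\le1$. Let $\xi_1,\dots,\xi_J$ be translates of $\xi(\cdot/w)$ supported in $J\asymp w^{-d}$ disjoint cubes in the unused half of $[0,1]^d$. Define
$$\mathcal L^\omega(x;\theta)=\mathcal L^0(x;\theta)+A\sum_{\nu,j}\omega_{\nu j}\chi_\nu(\theta)\xi_j(x).$$
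For (a), take $A=\alpha\delta_n$ and $u_1=\frac18\min\{h,m^{-1/2}\}$. For (b), replace $\mathcal L^0$ by $1$, and take $A=\alpha\min\{\delta_n,m^{-1/2}\}$ and $u_1=h/8$.

The marginal is $G$, and the perturbation has Hölder norms $O(\alpha)$. In case (a), Assumption 2 is inherited from the half of the cube that carries the $\psi_l$. For small $\alpha$, the models thus lie in the required classes and satisfy the conditions of Lemma 9.

Put $\mu=mw^d$ and $\beta=Au_1/h$. In both cases,
$$nA^2h^pw^d\le\alpha^2,\qquad\mu A^2\le\alpha^2.\tag{15}$$
In case (a), the second inequality uses $m\le r_n^{-2}=nr_n^{p/s}\le n\delta_n^{p/s}$. Also, $\sqrt m\,\beta\le1$, and $\sqrt m\,\beta$ is of the order of $\alpha$ times the claimed lower bound. By Lemma 9, it suffices to prove that $|\widehat\Delta-\Delta|\ge c\sqrt m\,\beta$ with probability at least $c$, given $\Gamma$. We condition on $\Gamma$ from now on, and let $\nu$ be the cell of $\theta^*$.

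*Conditional law of the signs.* For $\omega=\pm1$,
$$\log(1+\omega a)=\tfrac12\log(1-a^2)+\omega\operatorname{artanh}a .$$
Each simulation or observation involves at most one sign, and the design rule does not depend on $\omega$. Given $(\theta^*,T,y)$, the signs are therefore independent. The conditional mean of $\omega_{\nu j}$ is $\tanh(\lambda_j^T+\lambda_j^y)$, where
$$\lambda_j^T=\sum_k\operatorname{artanh}\big(A\chi_\nu(\theta_k)\xi_j(x_k)\big),\qquad\lambda_j^y=\sum_i\operatorname{artanh}\big(A\chi_\nu(\theta^*)\xi_j(y_i)\big).$$
Its conditional variance $v_j$ satisfies
$$v_j\ge1-2\tanh^2\lambda_j^T-2(\lambda_j^y)^2.\tag{16}$$
Similarly, $\Delta=\Delta_0+\sum_j\omega_{\nu j}b_j$, where $\Delta_0$ is a function of $(\theta^*,y)$, $b_j=\sum_iq_j(y_i)$, and
$$q_j=\operatorname{artanh}\big(A\chi_\nu(\theta^*+u)\xi_j\big)-\operatorname{artanh}\big(A\chi_\nu(\theta^*)\xi_j\big).$$

*Moments.* We have $\beta|\xi_j|\le|q_j|\le2\beta|\xi_j|$, and $\int q_j\,dG=0$ because $\xi$ is odd. Hence, given $(\omega,\theta^*)$, $|\mathbb Eb_j|\le C\mu A\beta$. Expanding the moments of an i.i.d. sum and using (15), we get, still given $(\omega,\theta^*)$,
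$$c\mu\beta^2\le\mathbb Eb_j^2\le C\mu\beta^2,\qquad\mathbb Eb_j^4\le C\beta^4(\mu+\mu^2),\qquad\mathbb E(\lambda_j^y)^4\le CA^4(\mu+\mu^2).$$
Cauchy–Schwarz and (15) then give
$$\mathbb E\big[(\lambda_j^y)^2b_j^2\big]\le C\mu\beta^2A^2(1+\mu)\le C\alpha^2\mu\beta^2.\tag{17}$$
The vector $(b_j)_j$ is a sum of $m$ i.i.d. vectors of length at most $2\beta$. The squared length of its mean is at most $CJ\mu^2A^2\beta^2\le Cm\beta^2$. Therefore
$$\mathbb E\Big(\sum_jb_j^2\Big)^2\le Cm^2\beta^4.\tag{18}$$

*Information in the simulations.* Given $(\theta^*,T)$, the mean of $\omega_{\nu j}$ is $\tanh\lambda_j^T$. Thus
$$\mathbb E\tanh^2\lambda_j^T\le\mathbb E[\lambda_j^T\tanh\lambda_j^T]=\mathbb E[\omega_{\nu j}\lambda_j^T].$$
Given $\omega$, $\theta^*$, the earlier simulations and $\theta_k$, the $k$th term of $\omega_{\nu j}\lambda_j^T$ has mean
$$\int A\chi_\nu(\theta_k)\xi_j\,\operatorname{artanh}\big(A\chi_\nu(\theta_k)\xi_j\big)\,dG\le2A^2w^d\,\mathbb I(\theta_k\in Q_\nu).$$
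By (13) and (15), $\mathbb E\tanh^2\lambda_j^T\le C\alpha^2$. Since $T$ and $y$ are independent given $(\omega,\theta^*)$, we get $\mathbb E[b_j^2\tanh^2\lambda_j^T]\le C\alpha^2\mu\beta^2$. Together with (16) and (17), this yields
$$\mathbb E\sum_jv_jb_j^2\ge(c-C\alpha^2)\,m\beta^2.\tag{19}$$
Fix $\alpha$ so small that the constant on the right is positive.

*Conclusion.* Let $\omega'$ be an independent copy of $\omega$ given $(\theta^*,T,y)$, and let $X=\sum_j(\omega_{\nu j}-\omega'_{\nu j})b_j$. By (19), $\mathbb EX^2\ge cm\beta^2$. The differences of signs are conditionally independent, centered and bounded, so (18) gives $\mathbb EX^4\le Cm^2\beta^4$. The Paley–Zygmund inequality gives $\mathbb P(|X|\ge2\epsilon)\ge c$ for some $\epsilon=c\sqrt m\,\beta\le1$. Since $\widehat\Delta$ is a function of $(\theta^*,T,y)$, the triangle inequality gives
$$\mathbb P(|\widehat\Delta-\Delta|\ge\epsilon)\ge\tfrac12\mathbb P(|X|\ge2\epsilon)\ge c .\qquad∎$$

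**Lower bounds in Theorems 2 and 3.** The lower bound in Theorem 3 is Lemma 11(b). For Theorem 2, put $h=r_n^{1/s}/2$.

If $m>r_n^{-2}$, then $\sqrt m\,h\ge1/2$, and Lemma 10 bounds the risk below by a constant.

If $m\le r_n^{-2}$, Lemma 11(a) gives the term $\min\{\sqrt m\,\delta_n,\delta_n^{1-1/s}\}$. When $m\ge h^{-2}$, Lemma 10 gives the remaining term $\sqrt m\,r_n$. When $m<h^{-2}$, the remaining term is at most twice the first, because $r_n\le\delta_n$ and $\sqrt m\,r_n\le2r_n^{1-1/s}$.

Hence $\mathcal R(n,m;\mathcal M)\ge c\,\Psi(n,m)$. The final statement of Theorem 2 is the second claim of Lemma 10. ∎
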